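# Optimal Detection of Minimal Adversarial Attacks at Unknown Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep neural networks (DNNs) can be fooled by small perturbations of their input, and the Carlini–Wagner (CW) attack looks for the shortest one. A counter attack detects the result as long as it lies next to the decision boundary, which the attacker avoids by asking for higher confidence. In this work we show that minimality itself can be detected, at every confidence, and we determine how much slack is needed to hide it. Consider a random ReLU network of fixed depth, width $m$ and input dimension $n$, and attacks of length at least $R$ whose squared length is within $\delta$ of the optimum. Up to powers of $\log m$, the critical slack is $R^4/n+R^3/\sqrt m$. Above it, a typical image is itself such an attack. Below it, a polynomial-time counter attack misses none and has false positive rate at most $\exp(-\min\{n,R\sqrt m\}/\operatorname{polylog} m)$. For wide networks we find the best rate of any detector, namely $(n\delta/R^4)^{(n-1)/3}$ up to a polylogarithmic factor per dimension. The upper bound extends to any Lipschitz classifier after a small multiple of a random network is added to its logits.

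## 1 Introduction

DNNs classify images very well, yet a small and carefully chosen perturbation changes their prediction [1]. Carlini & Wagner [2] compute such perturbations by optimization: among all images that are misclassified with a prescribed confidence $\eta$, find the one closest to the original. We work in the white box scenario. The attacker knows the network and the detector, and chooses both the original image and $\eta$.

### 1.1 Detection Methods

Many detectors have been proposed, for instance tests of how the logits react to noise [3], and many were later bypassed [4, 5]. The *counter attack* [6, 7] attacks the input once more and measures the size of the second perturbation. Rottmann, Maag, Peyron, Krejić and Gottschalk [8] analyzed it for $\eta=0$. Under their assumptions, a successful CW attack converges to the decision boundary, so the counter attack becomes arbitrarily short and separates attacked from clean images asymptotically. They leave $\eta>0$ open, and expect the efficiency of the attack to give it away there as well.

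That case needs a different argument. By choosing $\eta$, the attacker controls the distance of the output from the boundary. Stationarity is of no use either, since every misclassified point with nonzero gradient is stationary for a suitable original image and suitable parameters.

### 1.2 Our Contribution

We study the set $\mathcal A(\delta,R)$ of *all* images that can result from an $\ell_2$ attack with length at least $R$ and slack at most $\delta$. A detector without false negatives must flag this set, and need not flag anything else. Put

$$
\delta_c=\frac{R^4}{n}+\frac{R^3}{\sqrt m},\qquad k=\min\{n,R\sqrt m\},\qquad q=\Big(\frac{n\delta}{R^4}\Big)^{1/3}+\frac{n}{R\sqrt m}.
$$

Suppressing powers of $\log m$, we prove the following for random ReLU networks with $m\ge n$.

- **Threshold.** For $\delta\gg\delta_c$, a typical image lies in $\mathcal A(\delta,R)$ (Theorem 8). For $\delta\ll\delta_c$, a polynomial-time counter attack flags all of $\mathcal A(\delta,R)$, and flags a given clean image with probability at most $e^{-k}$ (Theorem 7). The exponent $k$ is optimal for $R\sqrt m\ll n$ (Theorem 8). These statements concern two classes and images away from the faces of the cube.
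- **Optimal rate.** The volume of $\mathcal A(\delta,R)$ is at most $q^{n-1}$. This holds for targeted and untargeted attacks, many classes, and any Lipschitz classifier to which a random network is added (Theorem 4). When the first term of $q$ dominates, no detector does better, even one that may miss most attacks (Theorem 5).
- **Reduction to the attack.** Polynomially many attacks with slack $\delta$ suffice to test membership in $\mathcal A(\delta,R)$ approximately, for any continuous classifier (Theorem 2).

For these networks this confirms the expectation of [8], in a form that is uniform in the dimension and holds against adaptive attackers.

### 1.3 Related Work

Marro and Lombardi [9] use exact counter attacks as robustness certificates, and Zhang et al. [10] certify detection through Lipschitz margins. Such detectors reject every adversarial example within a budget. By Tramèr [11], doing so with few false alarms is nearly as hard as robust classification. We reject only nearly minimal attacks, which is possible even when clean images are as close to the boundary as attacked ones. Modifying a classifier so that attacks become recognizable also underlies the trapdoor defense [12].

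Random networks are a standard model for the existence of adversarial examples [13, 14, 15]. These works show that the network is almost linear near a given input. We use the small deviation from linearity, and need matching upper and lower estimates for it. The layerwise decomposition of gradient differences in the appendix follows [14].

The proof of Theorem 4 borrows from the one-dimensional Burgers equation, where the contact points of a random function with its convex minorant form a fractal [16, 17]. Pairing a Gaussian shift with a count of supporting slopes follows Molchan [17], and the shift inequality is that of Aurzada and Dereich [18, Prop. 3.1]. Counting touching balls by Fubini's theorem is in the spirit of the Alexandrov–Bakelman–Pucci method.

## 2 Detection at Unknown Confidence

Let $I=[0,1]$, $n\ge2$ and $0<R\le1/8$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The sets whose volume we take are projections of Borel sets, hence measurable.

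### 2.1 The CW Attack

Let $Z:I^n\to\mathbb R^c$ be the logits and $M_i=Z_i-\max_{j\ne i}Z_j$. An untargeted attack on class $i$ decreases $f=M_i$, and an attack with target $i$ decreases $f=-M_i$. We call these $2c$ functions *margins*. The CW attack on $x_0\in I^n$ minimizes

$$
F(y)=|y-x_0|^2+\alpha\max\{f(y)+\eta,0\},\qquad y\in I^n .
$$

Let $\mathcal F_x=\{y\in I^n:f(y)\le f(x)\}$ be the set of images that are at least as adversarial as $x$, and put

$$
\operatorname{gap}_x(z)=\max_{y\in\mathcal F_x}\big(|x-z|^2-|y-z|^2\big)=\max_{y\in\mathcal F_x}\big(2(z-x)\cdot(y-x)-|y-x|^2\big). \tag{1}
$$

We call $x$ a **$\delta$-minimal attack** on $x_0$ if $\operatorname{gap}_x(x_0)\le\delta$. If $F(x)\le\min F+\delta$, then $x$ is $\delta$-minimal, whatever $\alpha\geq0$ and $\eta$ are. The same holds for any other penalty that is nondecreasing in $f$. Define

$$
\mathcal A_f(\delta,R)=\{x\in I^n:\ \operatorname{gap}_x(x_0)\le\delta\text{ for some }x_0\in I^n\text{ with }|x-x_0|\ge R\},
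$$

and let $\mathcal A(\delta,R)$ be the union over all margins. The function $\operatorname{gap}_x$ is convex and vanishes at $x$. We may therefore always take $x_0=x+Ru$ with $|u|=1$.

Local minimizers are included at a smaller radius. Suppose $x$ is $\delta$-minimal only among competitors within distance $2\rho\le2R$ of $x$. Then (1) gives $\operatorname{gap}_x(x+\rho u)\le\delta\rho/R$.

### 2.2 Random ReLU Networks

Fix a depth $\ell\ge1$ and let

$$
h^0(x)=\frac{x}{\sqrt n},\qquad z^l=W^lh^{l-1}+b^l\in\mathbb R^m,\qquad h^l=\frac{(z^l)_+}{\sqrt m},\qquad N=Ah^\ell .
$$

All entries of $W^l$, $b^l$ and $A\in\mathbb R^{c\times m}$ are independent standard Gaussians. Let $D^l(x)$ be the diagonal matrix of the indicators $1\{z^l_i(x)>0\}$. The Jacobians are $J^0=\mathrm{Id}/\sqrt n$ and $J^l=m^{-1/2}D^lW^lJ^{l-1}$. We abbreviate $h=h^\ell$, $J=J^\ell$, $z=z^\ell$, and a subscript $S$ selects rows.

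Put $L=\log m$ and $\varepsilon_0=n^{3/2}/m$. **Throughout, $m\ge nL^8$, $c\le m$, and $m$ exceeds a constant depending only on $\ell$.** The letter $C$ denotes constants depending only on $\ell$, which may change between occurrences.

We use standard tail bounds for binomial, Gaussian and $\chi^2$ variables. We also use that the singular values of a standard Gaussian $j\times d$ matrix with $j\le d$ lie in $[\sqrt d-\sqrt j-t,\sqrt d+\sqrt j+t]$ with probability at least $1-2e^{-t^2/2}$ [19, Thm. II.13].

**Lemma 1.** *With probability at least $1-m^{-n}$, the hidden layers satisfy the following for all $1\le l\le\ell$ and $x,y\in I^n$.*

*(a) $\|W^l\|\le3\sqrt m$, $\ |h^l(x)|\le C$, $\ \|J^l(x)\|\le C/\sqrt n$, and $|h^l(x)-h^l(y)|\ge|x-y|/(C\sqrt n)$.*

*(b) $\|J^l(x)-J^l(y)\|\le CLn^{-3/4}(|x-y|+\varepsilon_0)^{1/2}$.*

*(c) $\|W^l_SM\|\le C\sqrt{(|S|+n)L}\,\|M\|$ for every set $S$ of rows, where $M$ is $J^{l-1}(x)$ or $J^{l-1}(x)-J^{l-1}(y)$.*

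*(d) For $CL\varepsilon_0\le\varepsilon\le1$ there is $p_x\in\mathbb R^m$ with $|p_x|\le1$ and $p_x\cdot h(x)=0$ such that $p_x\cdot h(y)\ge\sqrt\varepsilon\,n^{-3/4}|y-x|/C$ whenever $|y-x|\ge\varepsilon$.*

*Given such hidden layers and an independent standard Gaussian $a\in\mathbb R^m$, the following holds for $g=J^{\top}a$ with probability at least $1-m^{-n-1}$.*

*(e) For all $x,y$, $\ |g(x)|\le C\sqrt L$ and $|g(x)-g(y)|\le\omega(|x-y|)$, where $\omega(r)=CL^{3/2}n^{-1/4}(r+\varepsilon_0)^{1/2}$.*

The proof is in Appendix A.

By the **two-class setting** we mean $c=2$ and $Z=N$. After rescaling, one margin is $f=a\cdot h$ with $a$ standard Gaussian. The other margin, $-f$, has the same law and is treated alike. Let $\Omega$ be the event that (a)–(e) hold. On $\Omega$,

$$
|f(y)-f(x)-g(x)\cdot(y-x)|\le|y-x|\,\omega(|y-x|), \tag{2}
$$

$$
\omega(2R)\le\frac1{4L}\quad\text{if }R\le\frac{\sqrt n}{L^6}. \tag{3}
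$$

Let $Q=[1/4,3/4]^n$, and call $x\in Q$ *regular* if $|g(x)|\ge1/L$. At a fixed $x$, almost surely no preactivation vanishes. By (a), all $n$ singular values of $J^l(x)$ are then of order $1/\sqrt n$. Hence, given hidden layers satisfying (a),

$$
P(x\text{ is not regular})\le(C/L)^n,\qquad P\big(1/C\le|g(x)|\le C\big)\ge1-2e^{-n/C}. \tag{4}
$$

### 2.3 The CW Counter Attack

The detector does not know $x_0$, but it can search for it. It attacks a candidate original at the confidence $-f(x)$ and checks whether the result is clearly better than $x$.

**Theorem 2.** *Let $f$ be continuous, $\delta>0$ and $|e|=1$. Suppose that for each $\zeta\in I^n$ we can compute $y\in\mathcal F_x$ with $|y-\zeta|^2\le\operatorname{dist}(\zeta,\mathcal F_x)^2+\delta$. Then there is a test using $O(n^2\log(n/\min\{\delta,R\}))$ such attacks with the following properties. It flags $x$ whenever $x$ is a $\delta$-minimal attack on some $x_0\in I^n$ with $e\cdot(x_0-x)\ge R$. It flags only points of $\mathcal A_f(3\delta,R/2)$.*

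*Proof.* Apply the ellipsoid method to the convex set

$$
P=\{\zeta\in I^n:\ e\cdot(\zeta-x)\ge R/2,\ \operatorname{gap}_x(\zeta)\le2\delta\},
$$

starting from a ball of radius $\sqrt n$ that contains $I^n$. If the current center $\zeta$ violates a linear constraint, cut with that constraint. Otherwise attack $\zeta$ to obtain $y$.

If $|x-\zeta|^2-|y-\zeta|^2\le2\delta$, then $\operatorname{gap}_x(\zeta)\le3\delta$, and we flag $x$. If not, the affine function $|x-\cdot|^2-|y-\cdot|^2$ separates $\zeta$ from $P$.

Suppose $x_0$ exists as stated. Since $\operatorname{gap}_x$ is $2\sqrt n$-Lipschitz, $P$ contains a cube of side $\min\{R/(2\sqrt n),\delta/(2n)\}$. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$ [20]. So $x$ is flagged within the stated number of steps, after which we stop. ∎

Running the test for the $2n$ signed coordinate directions, with $R/\sqrt n$ in place of $R$, flags all of $\mathcal A_f(\delta,R)$ and only points of $\mathcal A_f(3\delta,R/(2\sqrt n))$. At regular points in the two-class setting, Lemma 6 below shows that the gradient direction alone suffices, which avoids the factor $\sqrt n$.

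## 3 Theoretical Considerations

### 3.1 The Volume of the Minimal Attacks

Let $\operatorname{cap}(\rho)$ be the area of the part of the unit sphere within Euclidean distance $\rho$ of one of its points. It is proportional to $\int_0^\vartheta\sin^{n-2}t\,dt$, where $\rho\le\vartheta\le\pi\rho/2$ for $\rho\le2$. Since $2t/\pi\le\sin t\le t$ on $[0,1]$, and the upper bound holds for all $t\geq0$,

$$
\frac{\operatorname{cap}(\rho)}{\operatorname{cap}(\theta)}\le\Big(\frac{5\rho}{2\theta}\Big)^{n-1}\qquad(\rho>0,\ 0<\theta\le1). \tag{5}
$$

Fix $\varepsilon>0$ and $0<\theta\le1$. For $x\in I^n$ and a unit vector $u$, let $U(x,u)$ be the set of $y\in I^n$ with $|y-x|>\varepsilon$ that lie in some closed ball $\bar B(x+Ru',R)$ with $|u'|=1$ and $|u'-u|\le\theta$. We call $x$ *exposed* for $f$ if, for some $u$, we have $f>f(x)$ on $U(x,u)$.

**Lemma 3.** *For every continuous $f$, the exposed points have volume at most $3^n\big(5\varepsilon/(R\theta)\big)^{n-1}$.*

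*Proof.* For $\zeta\in\mathbb R^n$, let $X(\zeta)$ be the set of $x\in I^n$ with $R/2\le|x-\zeta|\le R$ such that $f(y)>f(x)$ for all $y\in I^n$ with $|y-\zeta|=|x-\zeta|$ and $|y-x|>\varepsilon$.

Two points of $X(\zeta)$ on the same sphere about $\zeta$ are within $\varepsilon$ of each other, since otherwise each would have a larger value than the other. With $\iota=\int_{R/2}^Rt^{n-1}dt$, this gives $\operatorname{vol}X(\zeta)\le\iota\operatorname{cap}(2\varepsilon/R)$. Moreover, $X(\zeta)$ is empty unless $\zeta\in[-1,2]^n$.

An exposed point $x$ lies in $X(x+tu')$ for all $t\in[R/2,R]$ and all unit vectors $u'$ with $|u'-u|\le\theta$. These centers have volume $\iota\operatorname{cap}(\theta)$. Fubini's theorem and (5) give the claim. ∎

A minimal attack need not be exposed. We show that a small shift of the readout weights makes it so.

**Theorem 4.** *Let $G:I^n\to\mathbb R^c$ be any fixed map with $1$-Lipschitz coordinates, let $0<\lambda\le1$, and let $Z=G+\lambda N$. For every $\delta\ge0$, with probability at least $1-2L^{1-n}$,*

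$$
\operatorname{vol}\mathcal A(\delta,R)\le2c\,\big(L^3\lambda^{-4/3}q\big)^{n-1}.
$$

*Proof.* Condition on hidden layers satisfying Lemma 1. By (e), all margins are $\Lambda$-Lipschitz with $\Lambda=C\sqrt L$, except with probability $m^{-n}$.

Fix a margin $f=\pm M_i$ and condition also on all rows of $A$ other than the $i$-th. Then $f=f_a=\tilde f+\lambda\,a\cdot h$, where $\tilde f$ is fixed and $a$ is standard Gaussian. Choose

$$
\gamma=\frac{\lambda}{C_1Ln^{1/4}},\qquad \varepsilon=\Big(\frac\delta{\gamma R}\Big)^{2/3}+C_1L\varepsilon_0,\qquad\theta=\gamma\sqrt\varepsilon,
$$

with $C_1$ a large constant. Then $\theta\varepsilon\ge\delta/R$, and $q':=\varepsilon/(R\theta)=\sqrt\varepsilon/(\gamma R)$ satisfies

$$
1/m\le q'\le CL^{3/2}\lambda^{-4/3}q .
$$

The claim is trivial if $q'>1$. Otherwise $\varepsilon,\theta\le1$ and $\delta<R^2$.

*Step 1: a minimal attack is almost exposed.* Let $\mathcal E(f)$ be the set of $x$ such that, for some $u$,

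$$
f(y)>f(x)-2\Lambda\theta|y-x|\quad\text{for all }y\in U(x,u).
$$

We claim that $\mathcal A_f(\delta,R)\subset\mathcal E(f)$ if $f$ is $\Lambda$-Lipschitz. Let $x$ be $\delta$-minimal for $x_0=x+Ru\in I^n$. Since $(R-\delta/R)^2\le R^2-\delta$, we have $f\ge f(x)$ on $I^n\cap\bar B(x_0,R-\delta/R)$.

For $y=x+v\in U(x,u)$ we have $|v|^2\le2Ru'\cdot v\le2Ru\cdot v+2R\theta|v|$. Hence $|y-x_0|\le R+\theta|v|$. Moving $y$ towards $x_0$ by at most $\theta|v|+\delta/R<2\theta|v|$ stays in $I^n$ and reaches that ball. This proves the claim.

*Step 2: the shift.* Let $b_x=\sqrt{n/L}\,p_x$ with $p_x$ from (d). The function $f_{a+b_x}-f_a$ vanishes at $x$. For $|y-x|\ge\varepsilon$ it is at least

$$
\frac{\lambda\sqrt\varepsilon}{C\sqrt L\,n^{1/4}}\,|y-x|\ge2\Lambda\theta|y-x|,
$$

by the choice of $C_1$. So if $x\in\mathcal E(f_a)$, then $x$ is exposed for $f_{a+b_x}$.

For any measurable $E$ and any vector $b$, Hölder's inequality gives

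$$
P(a+b\in E)=\mathbb E\big[1_E(a)\,e^{b\cdot a-|b|^2/2}\big]\le e^{L|b|^2/2}P(a\in E)^{1-1/L}.
$$

Therefore $P(x\in\mathcal E(f_a))\le e^{n/2}P(x\text{ is exposed for }f_a)^{1-1/L}$.

*Step 3: integration.* Integrate over $x\in I^n$ and apply Jensen's inequality and Lemma 3. Since $(q')^{-1/L}\le e$,

$$
\mathbb E\operatorname{vol}\mathcal E(f_a)\le e^{n/2}\big(3^n(5q')^{n-1}\big)^{1-1/L}\le(Cq')^{n-1}\le\big(L^2\lambda^{-4/3}q\big)^{n-1}.
$$

Sum over the $2c$ margins and use Markov's inequality. ∎

If the clean data have a density bounded by $B^n$, flagging $\mathcal A(\delta,R)$ has false positive rate at most $B^n$ times this bound. The data distribution may depend on the network. For example, arbitrary 8-bit images with uniform dequantization noise have $B=256$.

### 3.2 Optimality of the Rate

We now let the attacker spend the slack $\delta$ on spreading the output as widely as possible.

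**Theorem 5.** *In the two-class setting, let $R\le\sqrt n/L^6$ and $Rn^2m^{-3/2}\le\delta\le R^4/n$. On $\Omega$ there is a randomized attack that sends each regular $x_0$ to a $\delta$-minimal attack $X$ on $x_0$ with $R\le|X-x_0|\le2R$, and has the following property. If the original image $X_0$ has density at most $B^n$, then every measurable set $\mathcal D$ satisfies*

$$
P(X_0\text{ is regular},\ X\in\mathcal D)\le B^n(L^8/q)^{n-1}\operatorname{vol}\mathcal D. \tag{6}
$$

*In particular, with probability at least $1-C/L$ over the weights,*

$$
(q/L^9)^{n-1}\le\operatorname{vol}\mathcal A(\delta,R)\le4\,(L^3q)^{n-1}.
$$

*Proof.* Put $q_0=(n\delta/R^4)^{1/3}$. The assumptions say that $n/(R\sqrt m)\le q_0\le1$, so $q\le2q_0$. Let

$$
\varepsilon=\frac{R^2q_0^2}{L^4\sqrt n},\qquad\omega_1=\frac{L^2Rq_0}{\sqrt n},\qquad\Lambda=\sup|g|\le C\sqrt L .
$$

Since $\varepsilon_0\le L^4\varepsilon$, both $\omega(\varepsilon)$ and $\Lambda\varepsilon/R$ are at most $\omega_1$. Also $\varepsilon/R\le\omega_1$.

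The attack draws $t$ uniformly from $[R,2R]$ and takes the lexicographically first minimizer $x^*$ of $f$ on $\bar B(x_0,t)$. It returns a uniform point $X$ among the points of the sphere $\partial B(x_0,t)$ within distance $\varepsilon$ of $x^*$.

*Minimality.* By (3), $|g|\ge3/(4L)$ on $\bar B(x_0,2R)$. By (2), $x^*$ therefore lies on the sphere. Put $u^*=(x_0-x^*)/t$. Short steps in any unit direction $w$ with $w\cdot u^*>0$ stay in the ball, so $g(x^*)\cdot w\ge-\omega(0)$. Equivalently,

$$
|g(x^*)-\nu u^*|\le\omega(0)
$$

for some $\nu\ge0$, and we may take $0<\nu\le\Lambda$. Since $u^*\cdot(X-x^*)=|X-x^*|^2/(2t)$,

$$
f(X)-f(x^*)\le\frac{\Lambda\varepsilon^2}{2R}+2\varepsilon\omega_1\le3\varepsilon\omega_1=\frac{3\delta}{RL^2}.
$$

Now let $|y-x_0|<t-\delta/(4R)$. A step of length $\delta/(4R)$ against $g(y)$ stays in the ball and lowers $f$ by at least $\delta/(8RL)$. Hence $f(y)\ge f(x^*)+\delta/(8RL)>f(X)$. It follows that $\operatorname{gap}_X(x_0)\le2t\cdot\delta/(4R)\le\delta$.

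*Density.* We have $|g(X)-\nu u^*|\le2\omega_1$ and $|(x_0-X)/t-u^*|\le\omega_1$. So $(x_0-X)/t$ is within $\theta=9L\omega_1$ of $g(X)/|g(X)|$.

Given $x_0$, the density of $X$ at a point $x$ with $|x-x_0|=t$ is at most $\big(Rt^{n-1}\operatorname{cap}(\varepsilon/2R)\big)^{-1}$. It vanishes unless $t\in[R,2R]$ and the direction condition holds. Integrating over $x_0$ in polar coordinates about $x$, and using (5), bounds the density in (6) by

$$
B^n\frac{\operatorname{cap}(\theta)}{\operatorname{cap}(\varepsilon/2R)}\le B^n\Big(\frac{45L^7}{q_0}\Big)^{n-1}\le B^n\Big(\frac{L^8}{q}\Big)^{n-1}.
$$

Finally, by (4), at least half of $Q$ is regular with probability $1-C/L$. Take $X_0$ uniform on $Q$ and $\mathcal D=\mathcal A_f(\delta,R)$ to get the lower bound. The upper bound is Theorem 4. ∎

By $\delta$-minimality, this attack changes the class whenever some misclassified image lies within $R/2$ of $x_0$. If the data density lies between $B^{-n}$ and $B^n$, then (6) shows that every detector with false positive rate much smaller than $B^{-2n}(q/L^8)^{n-1}$ misses nearly all of these attacks.

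### 3.3 A Counter Attack in Polynomial Time

Theorem 4 is informative only when $m\gg n^2$, and Theorem 2 needs an accurate attack. We now give a direct test for all widths in the two-class setting. Write $g=g(x)$ and $e=g/|g|$.

**Lemma 6.** *On $\Omega$, let $R\le\sqrt n/L^6$ and $\delta\le R^2/10$. If $x$ is regular, $|u|=1$ and $\operatorname{gap}_x(x+Ru)\le\delta$, then $u\cdot e\ge1/2$.*

*Proof.* Otherwise let $w=R(u-e)/8$. Then $|w|\le R/4$ and $g\cdot w\le-R/(16L)$, so $x+w\in\mathcal F_x$ by (2) and (3). By (1), the gap is at least $\frac7{32}R^2(1-u\cdot e)>R^2/10$. ∎

The test probes the network at $x\pm v$, for a vector $v$ specified below, and then corrects along the gradient. Put

$$
\Delta_\pm=f(x\pm v)-f(x),\qquad\sigma=-\frac{\Delta_++\Delta_-}4,\qquad y_\pm=x\pm v-\frac{\Delta_\pm+\sigma}{|g|}\,e .
$$

The test *clears* $x$ if $x$ is regular, $y_\pm\in\mathcal F_x$, and

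$$
R\sigma/|g|>\delta+\max_\pm|y_\pm-x|^2. \tag{7}
$$

Otherwise it flags $x$.

**Theorem 7.** *Let $k\ge L^{14}$ and $\delta\le\delta_c/L^{24}$. There is a probe $v$, computable in polynomial time from $x$ and the weights, such that:*

*(i) On $\Omega$, the test flags every point of $\mathcal A_f(\delta,R)\cap Q$.*

*(ii) Each fixed $x\in Q$ is flagged with probability at most $\exp(-k/L^{13})$.*

Thus the expected false positive rate is at most $\exp(-k/L^{13})$ for any data distribution on $Q$ that is independent of the weights.

*Proof.* (i) The midpoint of $y_\pm$ is $x+\sigma e/|g|$. Suppose $x$ is cleared and $u\cdot e\ge1/2$. Averaging (1) over $y_\pm$ and using (7) gives $\operatorname{gap}_x(x+Ru)>\delta$. Lemma 6 covers all other $u$.

(ii) Call an event *likely* if it fails with probability at most $C\exp(-k/(CL^{12}))$. We intersect boundedly many likely events, including $\Omega$ and $1/C\le|g|\le C$. It suffices to find numbers $r,\sigma_0,t_0$ with

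$$
t_0\le r/L,\qquad t_0\,\omega(3r)\le C\sigma_0/\sqrt L,\qquad r^2+\delta\le CR\sigma_0/L, \tag{8}
$$

such that it is likely that

$$
|v|\le2r,\qquad\sigma\ge\sigma_0,\qquad|\Delta_\pm|\le t_0. \tag{9}
$$

Indeed, then $\sigma\le t_0/2$, so the corrections have length at most $Ct_0\le r$. Also $r\le CR/L^2$ by (8), so $y_\pm\in I^n$. By (e), $f(y_\pm)\le f(x)-\sigma+Ct_0\,\omega(3r)\le f(x)$. Finally, (7) follows from the last condition in (8).

In both cases below, $v$ depends on $a$ only through $a_S$, where $S$ is determined by the hidden layers. Given the hidden layers and $a_S$, the contributions of the other neurons are therefore centered Gaussians.

*Case 1: $R\sqrt m\le nL^7$.* Let $j=\lfloor k/L\rfloor$. Let $S$ index the $j$ smallest values of $|z_i(x)|$, and let $\tau$ be the largest of these. Put $T=\{i\in S:a_i<0\}$, which indexes the nearby concave kinks. Let $v$ be the shortest solution of

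$$
W^\ell_SJ^{\ell-1}(x)\,v=2\tau1_T .
$$

Given the earlier layers, the $z_i(x)$ are independent centered Gaussians with variance in $[1,C]$. So it is likely that $j/(2m)\le\tau\le Cj/m$.

The restriction of $W^\ell$ to $\operatorname{range}J^{\ell-1}(x)\cap h^{\ell-1}(x)^\perp$ is independent of $z(x)$, and this space has dimension at least $n-1$. So it is likely that its rows in $S$ have smallest singular value at least $\sqrt n/2$. Then $|v|\le C\tau\sqrt j\le r$, where we set

$$
r=\frac{Cj^{3/2}}m,\qquad\sigma_0=\frac{j^2}{80\,m^{3/2}},\qquad t_0=\frac r{L^2}\sqrt{\frac jn}.
$$

Here $3r\le\varepsilon_0$, so $\omega(3r)\le CL^{3/2}\sqrt{n/m}$. Also $r^2\le C\sigma_0j/\sqrt m\le CR\sigma_0/L$ and $R\sigma_0\ge\delta_c/(CL^{23})$. This verifies (8).

By (b), the Jacobians vary by at most $CL/\sqrt m$ within distance $r$ of $x$. With (c) this gives

$$
z_S(x\pm v)=z_S(x)\pm2\tau1_T+\xi_\pm,\qquad|\xi_\pm|\le CL^{3/2}\sqrt{n/m}\;r\le r/L^2 .
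$$

For $|t|\le\tau$ we have $(t+2\tau)_++(t-2\tau)_+-2t_+=2\tau-|t|\ge\tau$. It is likely that $\sum_T|a_i|\ge j/4$ and $|a_S|\le2\sqrt j$. The neurons in $S$ then contribute to $\Delta_++\Delta_-$ at most

$$
m^{-1/2}\big(-\tau j/4+4\sqrt j\,r/L^2\big)\le-8\sigma_0 .
$$

Their contribution to each $\Delta_\pm$ is at most $C\sigma_0\le t_0/2$ in absolute value.

The other neurons contribute to $\Delta_++\Delta_-$ with standard deviation at most $CLr/\sqrt m\le CL\sigma_0/\sqrt j$. They contribute to each $\Delta_\pm$ with standard deviation at most $Cr/\sqrt n=CL^2t_0/\sqrt j$. So (9) is likely.

*Case 2: $R\sqrt m>nL^7$.* Now $k=n$. Set

$$
r=\frac{R^2}{L^{10}\sqrt n},\qquad r'=\frac r{L^4}\ge\varepsilon_0,\qquad\varrho=\frac{\sqrt r}{n^{1/4}}=\frac R{L^5\sqrt n},\qquad t_0=\frac r{L^6}.
$$

Fix any $v_0$ of length $r$, let $x_\pm=x\pm v_0$, and put

$$
S=\{i:z_i(x_+)>0\ge z_i(x_-)\},\qquad M=J(x_+)-J(x_-),\qquad w=M_S^\top a_S .
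$$

The probe is $v=v_0+v_1$ with $v_1=-r'w/|w|$.

By (a) and by (11) in the appendix, given the earlier layers, $|S|$ is binomial with mean of order $mr/\sqrt n=m\varrho^2\ge nL^4$. So it is likely that $|S|$ has this order and that $|a_S|^2\ge|S|/2$.

We have $M_S=m^{-1/2}W^\ell_SJ^{\ell-1}(x_+)$. The set $S$ is independent of the restriction of $W^\ell$ to the subspace of $\operatorname{range}J^{\ell-1}(x_+)$ orthogonal to both vectors $h^{\ell-1}(x_\pm)$. This subspace has dimension at least $n-2$, and the projection of $(W^\ell_S)^\top a_S$ onto it is $|a_S|$ times a standard Gaussian vector. So it is likely that $|w|\ge\varrho/C_2$ for a constant $C_2$.

Put $\sigma_0=r'\varrho/(8C_2)$. Then $\omega(3r)\le CL^{3/2}\varrho$ and $R\sigma_0=r^2L/(8C_2)$, which verifies (8). By (2),

$$
\Delta_++\Delta_-\le a\cdot\big(h(x_+)+h(x_-)-2h(x)\big)+a_{S^c}\cdot M_{S^c}v_1-r'|w|+2r'\omega(r').
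$$

The third term is at most $-8\sigma_0$, and the fourth is at most $C\sigma_0/\sqrt L$. By (b), the first two are conditionally centered Gaussians with standard deviation at most $CLr\varrho/\sqrt n\le CL^5\sigma_0/\sqrt n$. So $\sigma\ge\sigma_0$ is likely.

Finally,

$$
|\Delta_\pm|\le|a\cdot J(x)v_0|+|a_{S^c}\cdot J_{S^c}(x)v_1|+r'|J_S(x)^\top a_S|+2r\,\omega(2r).
$$

The first two terms are absolute values of Gaussians with standard deviation at most $Cr/\sqrt n=CL^6t_0/\sqrt n$. By (c), $\|J_S(x)\|\le C\sqrt L\varrho/\sqrt n$, so it is likely that $|J_S(x)^\top a_S|\le C\sqrt L\varrho$. Since $\varrho\le L^{-12}$, the last two terms together are at most $t_0/2$. Hence (9) is likely. ∎

### 3.4 Sharpness of the Threshold

**Theorem 8.** *In the two-class setting, let $R\sqrt m\ge1$ and fix $x\in Q$.*

*(i) If $\delta\ge L^{13}\delta_c$, then $P(x\in\mathcal A_f(\delta,R))\ge1-C/L$.*

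*(ii) If $R\sqrt m\le n/L^4$, then $P(x\in\mathcal A_f(0,R))\ge\exp(-L^5R\sqrt m)$.*

*Proof.* We take $x_0=x+Re$. For $y\in I^n$ let $r=|y-x|$, and let $d(y)$ be the left side of (2). If $x$ is regular and $y\in\mathcal F_x$, then $e\cdot(y-x)\le L\,d(y)$. Hence

$$
\operatorname{gap}_x(x_0)\le\max_y\big(2RL\,d(y)-r^2\big). \tag{10}
$$

To bound $d(y)$, put $o^l=(z^l(y))_+-D^l(x)z^l(y)$. This vector is supported on the neurons whose activation differs at $x$ and $y$, which we call flipped. On these, both $|o^l_i|$ and $|z^l_i(x)|$ are at most $|z^l_i(y)-z^l_i(x)|$. Iterating the identity

$$
h^l(y)-h^l(x)=m^{-1/2}D^l(x)W^l\big(h^{l-1}(y)-h^{l-1}(x)\big)+m^{-1/2}o^l
$$

gives $d(y)=m^{-1/2}\big|\sum_l\beta^l\cdot o^l\big|$. The vectors $\beta^l$ do not depend on $y$. Given hidden layers satisfying (a), their coordinates are centered Gaussians with variance at most $9^\ell$. With probability $1-1/m$, all are at most $C\sqrt L$ in absolute value. We assume this, $\Omega$, and regularity of $x$.

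By (c), $|z^l_S(y)-z^l_S(x)|\le C\sqrt L\,r$ whenever $|S|\le n$. Let $s$ be the largest number of flipped neurons in a layer, capped at $n$. Then:

- some layer contains a set $S$ of $s$ neurons with $|z^l_S(x)|\le C\sqrt L\,r$;
- $d(y)\le CL^{3/2}r\big(\sqrt{s/m}+1_{\{s=n\}}n^{-1/4}\sqrt r\big)$.

The second statement follows from Cauchy–Schwarz if $s<n$, and from (2) if $s=n$.

(i) Given the earlier layers, $P(|z^l_i(x)|\le t/m)\le t/m$. So with probability $1-1/m$, every layer has at most $2t$ such neurons, for every integer $t\ge CL$. Any set $S$ of $s\ge CL$ neurons in a layer then has $|z^l_S(x)|\ge s^{3/2}/(Cm)$. Thus $s\le CL(1+(mr)^{2/3})$, and

$$
d(y)\le CL^2\big(m^{-1/2}r+m^{-1/6}r^{4/3}+n^{-1/4}r^{3/2}\big).
$$

Maximizing over $r$ in (10) bounds the gap by

$$
CL^{12}\big(R^2/m+R^3/\sqrt m+R^4/n\big)\le L^{13}\delta_c .
$$

(ii) Let $\tau=L^4R/\sqrt m$, so that $\tau m\le n$. With probability at least $(1-\tau)^{\ell m}\ge e^{-2\ell\tau m}\ge2m^{-n}$, all preactivations at $x$ exceed $\tau$ in absolute value. Together with (a)–(d) and our conditions on $a$, this has probability at least $\frac14e^{-2\ell\tau m}\ge\exp(-L^5R\sqrt m)$.

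On this event $s\tau^2\le CLr^2$, so $\sqrt{s/m}\le C\sqrt L\,r/(L^4R)$. If $s=n$, then $r\ge\tau\sqrt{n/(CL)}$. Since $n\tau\ge L^8R^2$, this gives

$$
n^{-1/4}\sqrt r\le\frac{CL^{1/4}r}{\sqrt{n\tau}}\le\frac{CL^{1/4}r}{L^4R}.
$$

Hence $d(y)\le Cr^2/(L^2R)$, and the right side of (10) is zero. ∎

These attacks change the class when $x$ is close enough to the boundary. If $R\le\sqrt n/L^6$ and $-R|g|/2\le f(x)<0$, then $f(x_0)>0$ by (2) and (3).

Theorems 7 and 8 together locate the threshold. Suppose $k\ge L^{14}$ and $m\to\infty$. The fraction of $Q$ covered by $\mathcal A_f(\delta,R)$ tends to $0$ in probability if $\delta\le\delta_c/L^{24}$, and to $1$ if $\delta\ge L^{13}\delta_c$.

## 4 Conclusion & Outlook

On random ReLU networks, no choice of confidence hides a sufficiently accurate CW attack. We determined the required accuracy up to logarithmic factors, showed that a polynomial-time counter attack works up to that threshold, and found the optimal false positive rate for wide networks.

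The results have clear limits. They concern the accuracy of the output, and we do not prove that the usual gradient iteration reaches a slack below $\delta_c$. An attacker who accepts a larger slack is outside the guarantee. Trained classifiers are covered only after a random network has been added. For wide networks and $\delta<Rn^2m^{-3/2}$, we have only the upper bound on the volume. The logarithmic factors are large, and we report no experiments. Removing these factors and treating other $\ell_p$ norms are natural next steps.

## Appendix A: Additional Theoretical Considerations

*Proof of Lemma 1.* We reveal the layers one at a time. The bounds on $h^l$ and $J^l$ are trivial for $l=0$. Assume them for $l-1$, condition on the first $l-1$ layers, and write $\phi=h^{l-1}$ and $W=W^l$. Each of the boundedly many estimates below fails with probability at most $m^{-2n}$.

*Cells.* The indicators of positivity of $\nu$ affine functions on $\mathbb R^d$ take at most $(\nu+1)^d$ patterns. So the activation patterns of the first $l$ layers divide $I^n$ into at most $(m+1)^{nl}$ convex cells. On each cell, $h^l$ is affine with linear part $J^l$.

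*Norms.* The bounds $\|W\|\le3\sqrt m$ and $|b^l|\le2\sqrt m$ fail with probability at most $Ce^{-m/2}$. They imply the upper bounds in (a).

For (c), the matrix $M$ has rank at most $n$. So $\|W_SM\|/\|M\|$ is dominated by the norm of a standard Gaussian $|S|\times n$ matrix. There are at most $m^{Cn}$ matrices $M$ and at most $m^s$ sets of size $s$. A union bound with $t^2=C(s+n)L$ proves (c). The same argument with the single row $a^\top$ derives (e) from (a) and (b).

*Counting neurons.* Consider one Gaussian neuron $\zeta=w\cdot\phi+b$. Let $x\ne y$ and $d=|\phi(y)-\phi(x)|$, which is of order $|y-x|/\sqrt n$. With probability at least $1/10$, we have $\zeta(y)-\zeta(x)>d$ and $|w\cdot\phi(x)|\le C$. Conditioning on $w$ and integrating over $b$ gives, for $0<\tau\le1$,

$$
\begin{aligned}
&P\big(-\tau<\zeta(x)\le0,\ \zeta(y)-\zeta(x)>d\big)\ge\tau/C, &&P\big(-\tau<\zeta(x)\le0\big)\le\tau,\\
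&P\big(\zeta(x)>0,\ \zeta(y)-\zeta(x)>d\big)\ge1/C, &&P\big(1_{\zeta(x)>0}\ne1_{\zeta(y)>0}\big)\le d .
\end{aligned}\tag{11}
$$

Each of these events is a Boolean combination of at most three inequalities of the form $\zeta(x)>t$, $\zeta(y)>t$ or $\zeta(y)-\zeta(x)>t$. For $x$ and $y$ in given cells of $\phi$, each inequality is affine in $(x,y,t)\in\mathbb R^{2n+1}$. Hence the class of all these events picks out at most $\Pi=m^{Cn}$ subsets of any $2m$ neurons.

Let $P_m$ be the empirical measure of the $m$ neurons. The relative Vapnik–Chervonenkis inequalities [21, Thm. 5.1] state that each of the bounds

$$
P(E)-P_m(E)\le t\sqrt{P(E)},\qquad P_m(E)-P(E)\le t\sqrt{P_m(E)}
$$

holds for all $E$ in the class, except with probability $4\Pi e^{-mt^2/4}$. With $t^2=CnL/m$, the number $\#E$ of neurons in $E$ satisfies, for all $E$ simultaneously,

$$
\tfrac12mP(E)-CnL\le\#E\le2mP(E)+CnL .
$$

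*Lower bound in (a).* At least $m/C$ neurons are active at $x$ and increase by more than $d$ at $y$. Hence $|h^l(y)-h^l(x)|\ge d/C$.

*Proof of (b).* At most $Cm|x-y|/\sqrt n+CnL$ neurons flip. Write

$$
J^l(x)-J^l(y)=m^{-1/2}D^l(x)W\big(J^{l-1}(x)-J^{l-1}(y)\big)+m^{-1/2}\big(D^l(x)-D^l(y)\big)WJ^{l-1}(y).
$$

The first term is bounded by induction. By (c), the second has norm at most

$$
Cn^{-1/2}\sqrt{L\big(|x-y|/\sqrt n+nL/m\big)},
$$

which proves (b).

*Proof of (d).* Let $l=\ell$ and $\tau=\varepsilon/(C\sqrt n)$, with $C$ so large that $d\ge2\tau$ whenever $|y-x|\ge\varepsilon$. The lower bound on $\varepsilon$ makes $\tau m$ a large multiple of $nL$. So $S=\{i:-\tau<z_i(x)\le0\}$ has at most $3\tau m$ elements.

Put $p_x=1_S/\sqrt{3\tau m}$. Then $|p_x|\le1$ and $p_x\cdot h(x)=0$. If $|y-x|\ge\varepsilon$, at least $\tau m/C$ neurons in $S$ satisfy $z_i(y)>d-\tau\ge d/2$, and the others contribute nonnegative terms. Therefore

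$$
p_x\cdot h(y)\ge\sqrt\tau\,d/C\ge\sqrt\varepsilon\,n^{-3/4}|y-x|/C .
$$

This completes the proof. ∎
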